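# A SHORT PROOF OF THE GOEMANS–WILLIAMSON GUARANTEE FOR PROPER CONSTRAINED FOREST PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the performance guarantee of the Goemans–Williamson primal-dual algorithm. On every feasible instance with non-negative edge costs and a non-zero proper function $f:2^V\to\{0,1\}$, the algorithm returns a feasible forest whose cost is at most $2-\frac{2}{|A|}$ times the value of its dual solution, where $A=\{v:f(\{v\})=1\}$.

The proof rests on one lemma: if $C$ is a subtree of the forest grown by the algorithm, then $f(C)$ and the number of output edges leaving $C$ never add up to one. Feasibility is a special case of this lemma. The cost bound follows by directing the forest towards a root and comparing the arcs that enter components with those that leave them. The contracted graph, the analysis of its leaves and the average-degree computation of the usual proof are not needed.

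**Key words.** approximation algorithms, primal-dual method, proper functions, Steiner forest

**AMS subject classifications.** 68W25, 90C27

## 1. Introduction.

Let $G=(V,E)$ be a graph with $n$ vertices, $m$ edges and rational costs $c_e\ge0$. For $S\subseteq V$, let $\delta(S)$ be the set of edges between $S$ and $V-S$. A function $f:2^V\to\{0,1\}$ defines the *constrained forest problem*

$$
(IP)\qquad
\begin{array}{lll}
\text{Min} & \displaystyle\sum_{e\in E}c_ex_e\\
\text{subject to:} & \displaystyle\sum_{e\in\delta(S)}x_e\ge f(S) & \emptyset\ne S\subset V,\\
& x_e\in\{0,1\} & e\in E.
\end{array}
$$

Its relaxation $(LP)$ asks only that $x\ge0$. We write $Z^*_{IP}$ and $Z^*_{LP}$ for the two optimal values. Call a set $S$ *active* if $f(S)=1$ and *inactive* otherwise. The function $f$ is *proper* if $V$ is inactive and the following conditions hold:

(i) [Symmetry] the complement of an inactive set is inactive;

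(ii) [Disjointness] a union of pairwise disjoint inactive sets is inactive.

Shortest paths, Steiner trees and forests, $T$-joins and point-to-point connection can all be modelled with proper functions [5].

Let $A=\{v:f(\{v\})=1\}$. Throughout the paper, $f$ is proper, $(IP)$ is feasible and $A\neq\emptyset$. The last assumption excludes only $f\equiv0$, for which the empty forest is optimal. Goemans and Williamson [5, Theorems 2.3 and 2.4] showed that, in this setting, a primal-dual algorithm finds a solution of $(IP)$ of cost at most $(2-\frac2{|A|})Z^*_{LP}$. Their work generalizes the Steiner forest algorithm of Agrawal, Klein and Ravi [1]. We reprove their theorem for the same algorithm, with the same constant and against the same dual solution.

The proof in [5] has four steps.

1. Prove that the pruned forest is feasible.
2. Fix an iteration, contract its components to obtain an auxiliary forest, and discard the isolated inactive vertices.
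3. Prove by contradiction that this forest has no inactive leaf.
4. Bound the degrees of its active vertices by counting its edges and subtracting the degrees of its inactive vertices.

The shortest later versions known to us shorten steps 1 and 3 by working with an inclusion-minimal solution, but they keep steps 2–4. These include the survey [6] and, for Steiner forests, the textbooks [10, 12] and the local-ratio analysis [3]. The same contraction argument appears in recent work of Ahmadi et al. [2, Lemma 9] and of Lu and An [8, Lemma 2.1]. The proofs for uncrossable and semi-uncrossable families [11, 9] apply more widely, but they also need a laminar family of witness sets.

Our proof makes two changes. First, steps 1 and 3 become two cases of one statement, Lemma 2.2, which is proved by looking at a single partition of $V$. Second, steps 2 and 4 are replaced by a conservation argument. When the forest is directed towards its roots, at most one arc leaves each component. An inactive component receives at least as many arcs as it sends, so the active components together receive at most as many as they send. This gives the factor 2.

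Several ingredients are borrowed. The algorithm, its dual solution and the reduction to one inequality per iteration come from [5]. Observation 2.1 below is a reformulation of Observation 2.1 of [5], and its three-part form is familiar from work on integer-valued proper functions [4]. The inequality that we use at inactive components is the analogue of the flow-balance inequality at non-terminals in directed Steiner tree formulations [7]. We have not seen the theorem derived from these ingredients in the way given here. No result is assumed beyond weak linear programming duality.

Section 2 states the algorithm, proves the guarantee and bounds the running time. Section 3 comments on the proof.

## 2. The Algorithm and Its Guarantee.

### 2.1. Description.

Figure 1 restates the algorithm of [5], with the dual variables made explicit. Components are identified with their vertex sets, and ties may be broken arbitrarily.

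> 1. Start with $F=\emptyset$, $LB=0$, all $y_S=0$ and all $d(v)=0$.
> 2. While $(V,F)$ has an active component:
>    - (a) Among the edges $e=uv$ joining distinct components $C_u\ni u$ and $C_v\ni v$, not both inactive, choose one that minimizes
>    $$\epsilon=\frac{c_e-d(u)-d(v)}{f(C_u)+f(C_v)}.$$
>    - (b) For each active component $C$, add $\epsilon$ to $y_C$, to $LB$, and to $d(w)$ for every $w\in C$.
>    - (c) Add $e$ to $F$.
> 3. Return $LB$ and $F'=\{e\in F:(V,F-e)\text{ has an active component}\}$.

FIG. 1. *The algorithm of Goemans and Williamson.*

Since $(IP)$ is feasible, some edge of $G$ leaves each active component, so step 2(a) always finds an edge. Each iteration joins two components. The loop therefore stops after at most $n-1$ iterations, with a forest $F$ all of whose trees are inactive.

Define the *load* of an edge $e$ to be $\sum_{S:e\in\delta(S)}y_S$. The dual of $(LP)$ maximizes $\sum_S f(S)y_S$ over all $y\ge0$ for which no load exceeds the corresponding cost.

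At all times $d(v)=\sum_{S\ni v}y_S$, and every set with $y_S\neq0$ lies inside a current component. Hence an edge $uv$ between two components has load $d(u)+d(v)$, and step 2(b) raises this load by $\epsilon\,(f(C_u)+f(C_v))$. The load of an edge inside a component does not change. By induction, the choice in step 2(a) has $\epsilon\ge0$, keeps $y$ feasible, and brings the load of the chosen edge to its cost, where it stays. Only active sets are raised, so $LB$ is the dual value of $y$. With weak duality, we have at termination

$$
c_e=\sum_{S:e\in\delta(S)}y_S\quad(e\in F),
\qquad
LB=\sum_Sy_S\le Z^*_{LP}\le Z^*_{IP}.
\tag{1}
$$

### 2.2. Analysis.

From now on $F$ is the forest at the end of the loop, and $\deg(S)=|F'\cap\delta(S)|$. A *subtree* is a non-empty vertex set that induces a connected subgraph of $(V,F)$.

**OBSERVATION 2.1.** *No partition of $V$ has exactly one active part.*

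*Proof.* If all parts other than $S$ are inactive, then $V-S$ is inactive by disjointness, and $S$ is inactive by symmetry. ∎

**LEMMA 2.2.** *Every subtree $C$ satisfies $f(C)+\deg(C)\ne1$.*

*Proof.* Deleting an edge $e$ from $F$ splits its tree into two *sides*, and the other trees of $F$ are inactive. By Observation 2.1, both sides are active or neither is. So a given side of $e$ is active exactly when $e\in F'$.

Now delete all edges of $F\cap\delta(C)$. As $C$ is connected and $F$ is acyclic, $V$ falls into $C$, the far side of each deleted edge, and the other trees of $F$. This partition has exactly $f(C)+\deg(C)$ active parts, and Observation 2.1 applies. ∎

**THEOREM 2.3.** *The incidence vector of $F'$ is feasible for $(IP)$.*

*Proof.* Each component of $(V,F')$ is a subtree with $\deg=0$, so it is inactive by Lemma 2.2. Any set $S$ with $\deg(S)=0$ is a disjoint union of such components, and is therefore inactive. ∎

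**THEOREM 2.4.** *Let $f$ be proper with $A\neq\emptyset$, let $c\ge0$, and let $(IP)$ be feasible. The output of the algorithm in Figure 1 satisfies*

$$
\sum_{e\in F'}c_e\le\Big(2-\frac2{|A|}\Big)LB=\Big(2-\frac2{|A|}\Big)\sum_Sy_S\le\Big(2-\frac2{|A|}\Big)Z^*_{LP}\le\Big(2-\frac2{|A|}\Big)Z^*_{IP}.
$$

*Proof.* Fix an iteration $t$, with step $\epsilon_t$. The components at its start partition $V$ into subtrees; let $\mathcal A_t$ be the set of active ones. Root the trees of $F$ so that some root lies in a member of $\mathcal A_t$, and direct each edge of $F'$ from child to parent. Let $\mathrm{in}(C)$ and $\mathrm{out}(C)$ count the arcs that enter and leave a component $C$.

Only the top vertex of $C$ can have its parent outside $C$. So $\mathrm{out}(C)\le1$, and $\mathrm{out}(C)=0$ if $C$ contains a root. If $C$ is inactive, then $\mathrm{in}(C)+\mathrm{out}(C)\ne1$ by Lemma 2.2, and hence $\mathrm{in}(C)\ge\mathrm{out}(C)$. Summed over all components, $\mathrm{in}$ and $\mathrm{out}$ have the same total. Therefore

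$$
\sum_{C\in\mathcal A_t}\mathrm{in}(C)\;\le\;\sum_{C\in\mathcal A_t}\mathrm{out}(C)\;\le\;|\mathcal A_t|-1.
\tag{2}
$$

By disjointness every active component contains a vertex of $A$, so $|\mathcal A_t|\le|A|$. Now (1), (2) and $\deg=\mathrm{in}+\mathrm{out}$ give

$$
\sum_{e\in F'}c_e=\sum_Sy_S\deg(S)=\sum_t\epsilon_t\sum_{C\in\mathcal A_t}\deg(C)
\le\sum_t2\epsilon_t\big(|\mathcal A_t|-1\big)
\le\Big(2-\frac2{|A|}\Big)\sum_t\epsilon_t|\mathcal A_t|.
$$

The last sum is $LB$. The remaining relations follow from (1). ∎

### 2.3. Implementing the Algorithm.

For completeness we recall the running time, following [5]. An arithmetic operation or an evaluation of $f$ counts as one step.

Store with each vertex the name of its component. An iteration then takes $O(m+n)$ steps. For step 3, find one side of each edge of $F$ in $O(n)$ steps and evaluate $f$ on it. The total is $O(n(m+n))$ steps, including fewer than $3n$ evaluations of $f$. Each iteration at most doubles the common denominator of the numbers in use, and $\epsilon\le\max_ec_e$, so all numbers have polynomial size.

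On dense graphs a heap is faster. All edges between two given components lose their slack $c_e-d(u)-d(v)$ at the same rate, so it suffices to keep one of least slack for each pair of components. Its key is the sum of the values of $\epsilon$ so far plus its ratio in step 2(a), or $\infty$ if both components are inactive. This key stays constant until one of the two components takes part in a merge. A merge thus requires $O(n)$ heap operations, and the total is $O(n^2\log n)$ steps.

With Theorems 2.3 and 2.4, this shows that Figure 1 is a $(2-\frac2{|A|})$-approximation algorithm whenever $f$ can be evaluated in polynomial time.

## 3. Concluding Remarks.

Lemma 2.2 excludes two situations. An active subtree of degree zero would violate feasibility, and an inactive subtree of degree one would spoil the cost bound. In [5] these are ruled out by separate arguments, the second of which must relate a leaf of the contracted graph back to the original forest. Both situations amount to a partition of $V$ with one active part, so one argument suffices.

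Inequality (2) yields the same bound per iteration as [5], and rooting a forest is one of the standard ways to count its edges. The saving is that the count takes place in $F$ itself. No auxiliary graph has to be built or shown to be acyclic, and isolated components need no separate treatment. The constant also has a direct explanation: each active component is charged for the one arc it may send and, on average, for at most one arc it receives, and the component holding the chosen root is exempt from the total.
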